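\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE \bf A Short Proof of Exact Attack Impact Estimation \\ for Linear Gaussian Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To rank the vulnerabilities of a control system, one needs to know how much harm a stealthy attacker can do.
Milo\v{s}evi\'{c}, Sandberg, and Johansson measured this harm by the largest probability that a given critical state is outside its safe interval at a given time.
They showed that the worst case is found exactly by maximizing the mean of each such state, which is a convex problem.
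Their theorem concerns a finite horizon, a linear Gaussian loop that is stationary with a constant reference before the attack, a linear attack model, and a Kullback-Leibler stealthiness constraint.
A null space condition keeps the means bounded.
We give a short self-contained proof under these assumptions.
After superposition, it has two steps: flip the sign of the attack and the reference, and slide an interval away from the origin.
Neither step evaluates a covariance matrix, a divergence, or an integral.
Convexity and solvability of the subproblems are verified separately in a few lines.
The two steps also apply to any sign-invariant constraint on the law of the residuals, provided that the means attain their maxima.
\end{abstract}

\section{Introduction}

The operator of a control system can rarely afford to remove every security vulnerability.
It is therefore useful to compute, for each vulnerability, the worst damage that an attacker can cause without being noticed.
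This task is called impact estimation, and it is surveyed in~\cite{review}.

One line of work describes the impact by the set of states that stealthy attacks can reach, and approximates this set~\cite{mo,murguia}.
Another obtains exact values for noise-free systems.
There, the infinity norm of the critical states is maximized one coordinate at a time, and each coordinate gives a convex problem~\cite{umsonst,ecc}.
For noisy systems, stealthiness is often expressed through the Kullback-Leibler (KL) divergence~\cite{bai,dong}.

Milo\v{s}evi\'{c}, Sandberg, and Johansson~\cite{source} carried the exact approach over to linear Gaussian systems with a KL constraint.
Their metric is the largest probability that a given critical state is unsafe at a given time in a finite horizon.
Their main theorem says that, to maximize this metric, it suffices to maximize the mean of each critical state at each time.
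It assumes a stationary loop with a constant reference before the attack, a linear attack model, and a null space condition.
The framework was developed further in~\cite{journal,thesis}.

The proof in~\cite{source} rests on four lemmas and a proposition.
It finds the stationary law from a Lyapunov equation, propagates the covariance through the attack, and proves that the covariance of the critical states is positive definite by a block triangular rank argument.
It then obtains the symmetry of the feasible set from the formula for the divergence of two Gaussian laws.
Lastly, it shows that a Gaussian integral is even and monotone in the mean.
This last part can be shortened by differentiating the integral or by citing Anderson's inequality~\cite{anderson}, but the other parts then remain.

We make two contributions.
Firstly, we prove the theorem, under the same assumptions, from one superposition lemma and two short steps (Theorem~\ref{thm:main}).
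The first step applies a change of sign to the whole closed loop.
This gives the symmetry of the constraints and of the objective at once, without computing either.
The second step compares two intervals of equal length.
The form of the divergence matters only for showing that the subproblems are convex and have solutions (Proposition~\ref{prop:convex}).
The existence of these solutions is taken for granted in~\cite{source}.
Secondly, we record two by-products.
The lower bound of~\cite[Theorem~2]{source} has a one-line proof (Theorem~\ref{thm:lower}).
Also, the KL constraint may be replaced by any sign-invariant condition on the law of the residuals, as long as the means attain their maxima (Corollary~\ref{cor:general}).

The model, the algorithm, and both theorems are due to~\cite{source}, and only the shorter route is ours.
Using symmetry to remove an absolute value is an idea from the noise-free setting~\cite{ecc}.
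The inequality in our second step is the classical one-dimensional case of~\cite{anderson}; see also~\cite{horn}.
We prove it by the exchange argument of the bathtub principle~\cite[Theorem~1.14]{liebloss}, which condenses the comparison of end pieces in~\cite[Lemma~4]{source}.
None of these results is used as a black box.
Our comparison is with the proof in~\cite{source} and the two shortcuts above; we have not examined the proofs printed in~\cite{journal,thesis}.

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the problem.
Section~\ref{sec:main} contains the main results, Section~\ref{sec:other} treats other stealthiness constraints, and Section~\ref{sec:conclusion} closes the paper.

\textit{Notation.} The $i$-th entry of a vector $x$ is $x^{(i)}$, and the $i$-th row of a matrix $T$ is $T(i,:)$.
The vector $x_{k:l}$ stacks the samples $x(k),\ldots,x(l)$ of a signal.
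We write $\|\cdot\|$ for the Euclidean norm and $\mathcal{N}(\mu,\Sigma)$ for a Gaussian law.

\section{Model Setup}\label{sec:model}

We work with the model of~\cite{source}.
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k)+v(k)\\
y(k)&=Cx(k)+w(k)
\end{aligned}
\end{equation}
with $(C,A)$ observable and $(A,B)$ controllable.
The noises $v$ and $w$ are independent, white, zero mean, and Gaussian, with positive definite covariances $\Sigma_v$ and $\Sigma_w$.
The estimator, the controller, and the residual are
\begin{equation}\label{eq:loop}
\begin{aligned}
\hat x(k+1)&=(A-KC)\hat x(k)+Bu(k)+K\tilde y(k)\\
u(k)&=-L_{\hat x}\hat x(k)+L_{y_r}y_r\\
\tilde r(k)&=\Sigma_r^{-1/2}\big(\tilde y(k)-C\hat x(k)\big).
\end{aligned}
\end{equation}
Here $y_r$ is the reference, $K$ is the steady state Kalman gain, and $\Sigma_r$ is the nominal covariance of $y-C\hat x$.

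For $k<0$ there is no attack, so $\tilde y=y$ and $\tilde u=u$.
With $x_e=[x^T\ \hat x^T]^T$ and $f=[v^T\ w^T]^T$, the loop then reads $x_e(k+1)=A_ex_e(k)+B_ef(k)+E_ey_r$ for fixed matrices $A_e$, $B_e$, $E_e$.

\begin{assumption}\label{as:stationary}
The reference is constant, $A_e$ is asymptotically stable, and the loop is stationary before the attack. That is, for $k\le0$,
\begin{equation}\label{eq:stationary}
x_e(k)=\sum_{j\ge0}A_e^j\big(B_ef(k-1-j)+E_ey_r\big).
\end{equation}
\end{assumption}

We write $r$ for the residual when no attack takes place.
It is the normalized innovation of the Kalman filter, so its samples are independent standard Gaussian vectors in $\mathbb{R}^{n_y}$~\cite{filtering}.

For $0\le k\le N$, the attacker changes the signals to
\begin{equation}\label{eq:attack}
\begin{aligned}
\tilde y(k)&=\Lambda_yy(k)+\Gamma_ya_y(k)+\Gamma_ya_s(k)\\
\tilde u(k)&=\Lambda_uu(k)+\Gamma_ua_u(k).
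\end{aligned}
\end{equation}
The signal $a=[a_u^T\ a_y^T]^T$ is deterministic and obeys $F_aa_{0:N}=0$.
The signal $a_s$ is built from the past: for some $N_s<0$,
\begin{equation}\label{eq:as}
a_{s\,0:N}=T_{sx}x_e(N_s)+T_{sr}y_r+T_{sf}f_{N_s:-1}.
\end{equation}
The matrices $\Lambda_y$, $\Lambda_u$, $\Gamma_y$, $\Gamma_u$, $F_a$, $T_{sx}$, $T_{sr}$, $T_{sf}$ are fixed but arbitrary.
Particular choices give denial of service, rerouting, sign alternation, replay, and injection attacks~\cite[Section~V]{source}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Decision Variables and Impact Metrics}

The worst case is taken over $d=[a_{0:N}^T\ y_r^T]^T$.
Once $d$ is chosen, \eqref{eq:plant}--\eqref{eq:as} determine every signal as a function of the noise.
The critical states are $z(k)=Q_zx(k)\in\mathbb{R}^{n_z}$, where $Q_z$ has full row rank.
For $i\in\{1,\ldots,n_zN\}$, put
\begin{equation*}
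\mu_i(d)=\mathbb{E}\{z^{(i)}_{1:N}\},\qquad P_i(d)=\mathbb{P}\big(|z^{(i)}_{1:N}|\ge1\big).
\end{equation*}
The two impact metrics are
\begin{equation*}
I_1(d)=\max_iP_i(d),\qquad I_2(d)=\mathbb{E}\{\|z_{1:N}\|_\infty\}.
\end{equation*}

\subsection{Constraints}

Let $Y$ be a random vector with a positive density $q$.
If $X$ has a density $p$, the KL divergence is
\begin{equation}\label{eq:kl}
\mathcal{D}(X\|Y)=\int p(t)\ln\frac{p(t)}{q(t)}\,dt.
\end{equation}
If $X$ has no density, it is $+\infty$.
Define $Q$ and $F$ by $Qd=Q_{y_r}y_r$ and $Fd=F_aa_{0:N}$, where $Q_{y_r}$ is a full rank scaling matrix.
Given a threshold $\epsilon$, the feasible set $\mathcal{C}$ consists of all $d$ such that
\begin{align}
\|Qd\|_\infty&\le1 \tag{C1}\\
\mathcal{D}(\tilde r_{0:N}\|r_{0:N})&\le(N+1)\epsilon \tag{C2}\\
Fd&=0. \tag{C3}
\end{align}
These constraints bound the reference, impose stealthiness, and encode the attack strategy, in that order.

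\subsection{Impact Estimation Problems}

\begin{problem}\label{pr:one}
Find $I_1^*=\sup_{d\in\mathcal{C}}I_1(d)$.
\end{problem}

\begin{problem}\label{pr:two}
Find $I_2^*=\sup_{d\in\mathcal{C}}I_2(d)$.
\end{problem}

As in~\cite{source}, the impact is taken to be $0$ when $\mathcal{C}$ is empty.

\section{Main Results}\label{sec:main}

We first describe the subproblems that the algorithm of~\cite{source} solves.
We then show that their solutions give the exact value of Problem~\ref{pr:one} and a lower bound for Problem~\ref{pr:two}.

\subsection{Preliminaries}

All we need from the dynamics is superposition: each signal is the response to $d$ plus the response to the noise.
The short verification is in the Appendix.

\begin{lemma}\label{lem:super}
Under Assumption~\ref{as:stationary},
\begin{equation}\label{eq:super}
z_{1:N}=T_Zd+\zeta,\qquad \tilde r_{0:N}=T_Rd+\rho
\end{equation}
where the matrices $T_Z$, $T_R$ and the zero mean Gaussian vectors $\zeta$, $\rho$ do not depend on $d$.
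Each $\zeta^{(i)}$ has positive variance.
\end{lemma}

In particular, $\mu_i(d)=T_Z(i,:)d$.
The subproblems are
\begin{equation}\label{eq:sub}
\underset{d\in\mathcal{C}}{\text{maximize}}\ \ \mu_i(d),\qquad i=1,\ldots,n_zN.
\end{equation}
They are kept bounded by the following condition, which is Assumption~3 in~\cite{source}.

\begin{assumption}\label{as:null}
With $W=[Q^T\ T_R^T\ F^T]^T$, we have $\operatorname{null}(W)\subseteq\operatorname{null}(T_Z)$.
\end{assumption}

\begin{proposition}\label{prop:convex}
Let Assumption~\ref{as:stationary} hold and let $\mathcal{C}$ be nonempty.
Then (C2) is equivalent to $\|T_Rd\|^2\le\epsilon'$, where $\epsilon'=2(N+1)\epsilon-2\mathcal{D}(\rho\|r_{0:N})$.
Hence each problem~\eqref{eq:sub} is convex.
If Assumption~\ref{as:null} also holds, each has a maximizer.
\end{proposition}

\textit{Proof.} The divergence in (C2) is finite for some $d$, so $\rho$ has a Gaussian density $p$.
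Let $q$ be the standard Gaussian density of $r_{0:N}$, and put $b=T_Rd$.
Since $\ln q(\rho+b)=\ln q(\rho)-b^T\rho-\frac12\|b\|^2$ and $\mathbb{E}\{\rho\}=0$,
\begin{align*}
\mathcal{D}(\rho+b\,\|\,r_{0:N})&=\mathbb{E}\{\ln p(\rho)-\ln q(\rho+b)\}\\
&=\mathcal{D}(\rho\|r_{0:N})+\tfrac12\|b\|^2.
\end{align*}
Thus (C2) has the stated form, and~\eqref{eq:sub} maximizes a linear function over a convex set.

The image $W\mathcal{C}$ is the intersection of the range of $W$ with the product of a closed cube, a closed ball, and $\{0\}$, so it is compact.
Under Assumption~\ref{as:null}, $\mu_i(d)$ is a linear function of $Wd$, and therefore attains its maximum. \hfill$\square$

\subsection{Solving Problem~\ref{pr:one}}

Algorithm~\ref{alg:impact} is the procedure of~\cite{source}, with the infeasible case made explicit.
In~\cite{source}, Line~4 is written with the event $|z^{(i)}_{1:N}|>1$.
This gives the same number, because $\zeta^{(i)}$ has a density.

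\begin{algorithm}[t]
\caption{Impact from the maximal means~\cite{source}}\label{alg:impact}
\begin{algorithmic}[1]
\State If $\mathcal{C}$ is empty, return $I_1'=0$
\For{$i=1,\ldots,n_zN$}
\State Choose any maximizer $d_i^*$ of~\eqref{eq:sub}
\State Evaluate $P_i(d_i^*)$
\EndFor
\State Return $I_1'=\max_iP_i(d_i^*)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Under Assumptions~\ref{as:stationary} and~\ref{as:null}, Algorithm~\ref{alg:impact} solves Problem~\ref{pr:one} exactly: $I_1'=I_1^*$.
\end{theorem}

\textit{Proof.} If $\mathcal{C}$ is empty, both values are $0$.
Otherwise the $d_i^*$ exist by Proposition~\ref{prop:convex}, which is not used again.

\textit{Step 1: Flip the sign.}
The laws of $\zeta$ and $\rho$ are symmetric.
So, by~\eqref{eq:super}, replacing $d$ with $-d$ turns the laws of $z_{1:N}$ and $\tilde r_{0:N}$ into those of $-z_{1:N}$ and $-\tilde r_{0:N}$.
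This reverses the sign of $\mu_i$ and preserves $P_i$.
It also preserves feasibility.
For (C1) and (C3) this is clear.
For (C2), substitute $t\mapsto-t$ in~\eqref{eq:kl} and recall that the density of $r_{0:N}$ is even.

\textit{Step 2: Slide the interval.}
Fix $i$ and $d\in\mathcal{C}$.
We claim that $P_i(d)\le P_i(d_i^*)$.
Put $m=\mu_i(d)$ and $m^*=\mu_i(d_i^*)$.
By Step~1 we may assume that $m\ge0$, and $m\le m^*$ by the choice of $d_i^*$.
Now $1-P_i(d)$ and $1-P_i(d_i^*)$ are the probabilities that $-\zeta^{(i)}$ falls in
\begin{equation*}
J=(m-1,\,m+1)\quad\text{and}\quad J^*=(m^*-1,\,m^*+1)
\end{equation*}
respectively.
Sliding $J$ to $J^*$ loses only points with $|t|\le m+1$, and gains a set of the same length whose points satisfy $t\ge m+1$.
The density of $-\zeta^{(i)}$ decreases with $|t|$, so the probability gained is at most the probability lost.
This proves the claim.

Maximizing over $i$ and $d$ gives $I_1^*\le I_1'$.
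The reverse inequality holds because every $d_i^*$ is feasible. \hfill$\square$

\begin{remark}
Let $\Sigma_R$ be the covariance of $\rho$.
It is assumed in~\cite{source} that $\Sigma_R$ is positive definite.
Here a singular $\Sigma_R$ is simply an instance of the infeasible case.
When $\Sigma_R$ is nonsingular, inserting the two Gaussian densities in $\mathcal{D}(\rho\|r_{0:N})$ gives
$\epsilon'=(N+1)(2\epsilon+n_y)-\operatorname{tr}\Sigma_R+\ln\det\Sigma_R$.
So the convex programs~\eqref{eq:sub} are exactly those of~\cite{source}. \hfill$\square$
\end{remark}

\begin{remark}
As observed in~\cite{source}, the case excluded by Assumption~\ref{as:null} is immediate.
Suppose that $d\in\mathcal{C}$, $Wh=0$, and $T_Z(i,:)h\ne0$.
Then $d+sh\in\mathcal{C}$ for all real $s$, and $P_i(d+sh)\to1$ as $s\to\infty$.
Hence $I_1^*=1$. \hfill$\square$
\end{remark}

\subsection{Lower Bound for Problem~\ref{pr:two}}

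The second theorem of~\cite{source} requires neither symmetry nor Jensen's inequality.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:lower}
If Assumptions~\ref{as:stationary} and~\ref{as:null} hold and $\mathcal{C}$ is nonempty, then $\max_i\mu_i(d_i^*)\le I_2^*$.
\end{theorem}

\textit{Proof.} Taking expectations in $z^{(i)}_{1:N}\le\|z_{1:N}\|_\infty$ at $d=d_i^*$ gives $\mu_i(d_i^*)\le I_2(d_i^*)\le I_2^*$. \hfill$\square$

\section{Stealthiness Constraints Compatible with Theorem~\ref{thm:main}}\label{sec:other}

Steps~1 and~2 use only one property of (C2).
Call a condition on the law of a random vector \emph{sign-invariant} if it holds for $-X$ whenever it holds for $X$.

\begin{corollary}\label{cor:general}
Let Assumption~\ref{as:stationary} hold, and replace (C2) with any sign-invariant condition on the law of $\tilde r_{0:N}$.
If each resulting problem~\eqref{eq:sub} has a maximizer, then $I_1'=I_1^*$.
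\end{corollary}

\textit{Proof.} The change from $d$ to $-d$ still preserves feasibility in Step~1, and the rest of the argument is the same. \hfill$\square$

One example is a bound $\mathbb{P}(\tilde r_{0:N}\in\mathcal{A})\le\alpha$ on the probability of an alarm, where the alarm region $\mathcal{A}$ is a Borel set with $\mathcal{A}=-\mathcal{A}$.
For the chi-square detector with threshold $\tau$, this region is given by $\max_{0\le k\le N}\|\tilde r(k)\|^2>\tau$.
The corollary does not assert that the new subproblems are convex or that they have maximizers.
These properties have to be checked for the constraint at hand.

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the assumptions of~\cite{source}, exact impact estimation follows from superposition and two observations.
A change of sign preserves both feasibility and impact, and an interval loses Gaussian probability as it moves away from the origin.
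The form of the KL divergence is needed only to make the subproblems convex and solvable.
Our argument treats one critical state at one time.
It does not cover the joint probability $\mathbb{P}(\|z_{1:N}\|_\infty\ge1)$, or feedback attacks in which the decision variables affect the covariance.
We leave both for future work.

\appendix[Proof of Lemma~\ref{lem:super}]

Let $\mathcal{L}_k$ be the class of random vectors of the form
\begin{equation*}
Td+\sum_{j<k}M_jf(j)
\end{equation*}
where $T$ and $M_j$ are deterministic matrices that do not depend on $d$, and $\sum_j\|M_j\|<\infty$.
These classes increase with $k$, and are closed under sums and under multiplication by fixed matrices.
The noise part of such a vector is a mean square limit of zero mean Gaussian vectors, so it is zero mean Gaussian.

By~\eqref{eq:stationary} and the stability of $A_e$, both $x_e(N_s)$ and $x_e(0)$ lie in $\mathcal{L}_0$.
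So do $y_r$, $a_{0:N}$, and, by~\eqref{eq:as}, $a_{s\,0:N}$.
If $x_e(k)\in\mathcal{L}_k$ for some $0\le k\le N$, then \eqref{eq:plant}, \eqref{eq:loop}, and~\eqref{eq:attack} give $\tilde u(k)\in\mathcal{L}_k$ and $\tilde r(k),\,x_e(k+1)\in\mathcal{L}_{k+1}$.
Induction on $k$ and stacking yield~\eqref{eq:super}.

Finally, for $1\le k\le N$, equation~\eqref{eq:plant} writes $x(k)$ as $v(k-1)$ plus an element of $\mathcal{L}_{k-1}$, and the two terms are independent.
Each row $c$ of $Q_z$ is nonzero, so the variance of $c\,x(k)$ is at least $c\,\Sigma_vc^T>0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{review}
S.~C. Anand, A.~T. Nguyen, A.~M.~H. Teixeira, H.~Sandberg, and K.~H. Johansson, ``Quantifying security for networked control systems: A review,'' arXiv:2510.18645, 2025.

\bibitem{mo}
Y.~Mo and B.~Sinopoli, ``On the performance degradation of cyber-physical systems under stealthy integrity attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, pp.~2618--2624, 2016.

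\bibitem{murguia}
C.~Murguia, I.~Shames, J.~Ruths, and D.~Ne\v{s}i\'{c}, ``Security metrics and synthesis of secure control systems,'' \emph{Automatica}, vol.~115, 2020.

\bibitem{umsonst}
D.~Umsonst, H.~Sandberg, and A.~A. C\'{a}rdenas, ``Security analysis of control system anomaly detectors,'' in \emph{Proc. American Control Conf.}, 2017.

\bibitem{ecc}
J.~Milo\v{s}evi\'{c}, D.~Umsonst, H.~Sandberg, and K.~H. Johansson, ``Quantifying the impact of cyber-attack strategies for control systems equipped with an anomaly detector,'' in \emph{Proc. European Control Conf.}, 2018.

\bibitem{bai}
C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.

\bibitem{dong}
J.~Dong and A.~M.~H. Teixeira, ``Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems,'' arXiv:2601.14984, 2026.

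\bibitem{source}
J.~Milo\v{s}evi\'{c}, H.~Sandberg, and K.~H. Johansson, ``Estimating the impact of cyber-attack strategies for stochastic control systems,'' arXiv:1811.05410, Nov. 2018.

\bibitem{journal}
J.~Milo\v{s}evi\'{c}, H.~Sandberg, and K.~H. Johansson, ``Estimating the impact of cyber-attack strategies for stochastic networked control systems,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020, doi:10.1109/TCNS.2019.2940253.

\bibitem{thesis}
J.~Milo\v{s}evi\'{c}, ``Security metrics and allocation of security resources for control systems,'' Ph.D. dissertation, KTH Royal Institute of Technology, 2020.

\bibitem{anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~170--176, 1955.

\bibitem{horn}
P.~S. Horn, ``On the stochastic ordering of absolute univariate Gaussian random variables,'' \emph{Ann. Statist.}, vol.~16, no.~3, pp.~1327--1329, 1988.

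\bibitem{liebloss}
E.~H. Lieb and M.~Loss, \emph{Analysis}, 2nd~ed. American Mathematical Society, 2001.

\bibitem{filtering}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\end{thebibliography}

\end{document}
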